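# EXCHANGEABLE EXPONENTIAL FAMILIES OF RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

Projective limits of exponential families have been proposed as a source of conjugate nonparametric models for graphs. We determine how much this construction can deliver when the likelihood is exchangeable. We consider families of exchangeable laws on infinite simple graphs whose $n$-vertex marginals form, for every $n$, an exponential family with a common natural parameter. Statistics and carrier measures are arbitrary. We show that (i) at most one parameter is identifiable; (ii) the Fisher information is $O(n)$ unless the family is Erdős–Rényi; (iii) up to parameterization and restriction, exactly three nontrivial families consist of graphon laws; and (iv) there is nonetheless a family with a binomial sufficient statistic whose mixing measures have full support on the space of graphons.

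*AMS subject classifications:* Primary 60G09, 62B05; secondary 05C80, 62C10.

*Keywords and phrases:* exchangeability, exponential random graphs, projective limits, graphons, threshold graphs, Ramsey's theorem.

## 1. Introduction

Orbanz [16] constructs conjugate nonparametric Bayesian models as projective limits of finite-dimensional exponential families. The Dirichlet process and Gaussian process regression arise in this way. Having identified graphons as the parameters of exchangeable random graphs, he suggests applying the same construction to graph-valued data [16, Sec. 3.3]. The limit is nonparametric if the dimension of the marginal families grows with the number of vertices. We ask how fast it can grow, and which models result.

Shalizi and Rinaldo [17] characterize projective exponential families by a condition on the increments of the sufficient statistic, and show that many popular network models violate it. Their criterion tests a given model but does not list the models that pass. Such a list is not obvious once general carrier measures are allowed, since the carrier can encode arbitrary dependence between edges.

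For exchangeable likelihoods, we show that the dimension cannot exceed one (Theorem 2.2). The one-parameter families exhibit a gap: the Erdős–Rényi family has information of order $n^2$, and all others have information $O(n)$ (Theorem 2.3). If the likelihoods are ergodic, so that the parameter specifies a graphon, we obtain a complete list. It consists of Erdős–Rényi graphs, random threshold graphs, and randomly switched threshold graphs (Theorem 2.4).

Among these three, only the first gives positive probability to every finite graph. One might therefore expect full support to characterize it in general. We construct a counterexample (Theorem 2.5).

*Article Structure.* Sec. 2 states the theorems, Sec. 3 works out examples, and Sec. 4 reviews earlier work. Proofs are in App. A, and App. B lists the standard facts they use.

*Notation.* Graphs are simple and undirected. The sets of graphs on $[n]$ and on $\mathbb N$ are $\mathbf L_n$ and $\mathbf L_{\mathbb N}$. For $X\in\mathbf L_{\mathbb N}$, we write $X_n$ for its restriction to $[n]$ and $X_{ij}$ for its edge indicators. The complete graph, empty graph, path and cycle on $n$ vertices are $K_n,O_n,P_n,C_n$, and $+$ denotes disjoint union. A triple of vertices is *odd* or *even* according to the number of edges it spans. Two vertices are *twins* if they have the same neighbors among the remaining vertices.

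## 2. Results

**Definition 2.1.** Let $\Theta$ be a convex subset of a real vector space of any dimension. A family $(\mathbb P_\theta)_{\theta\in\Theta}$ of exchangeable laws on $\mathbf L_{\mathbb N}$ is an *exchangeable exponential family* if there are numbers $h(G)\ge0$ and linear functionals $S(G)$ such that
$$
\mathbb P_\theta(X_n=G)=\frac{h(G)\,e^{\langle S(G),\theta\rangle}}{Z_n(\theta)}\qquad\text{for all }n\ge1,\ G\in\mathbf L_n. \tag{2.1}
$$
Its *support* is $\{G:h(G)>0\}$. It is *nontrivial* if $\mathbb P_\theta$ depends on $\theta$. Its *order* is then the least $n$ for which the law of $X_n$ depends on $\theta$.

The statistics need not be subgraph counts, and the number of coordinates of $\theta$ they involve may grow with $n$.

### 2.1. Dimension

An exponential family on $\mathbf L_n$, with carrier $h$ and statistic $S:\mathbf L_n\to\mathbb R^d$, is *full* if its parameter ranges over all of $\mathbb R^d$. Its *dimension* is that of the affine hull of $\{S(G):h(G)>0\}$.

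**Theorem 2.2.** *(i) Let $n\ge2$ and let $N$ be the Ramsey number $R(n,n)$. If every member of a full exponential family on $\mathbf L_n$ is the marginal of a permutation-invariant law on $\mathbf L_N$, the family has dimension at most one.*

*(ii) A nontrivial exchangeable exponential family depends on $\theta$ only through one real affine functional. Parameterized by this functional, it extends to an exchangeable exponential family with $\Theta=\mathbb R$.*

Part (i) concerns a single sample size, so it does not depend on how the parameters of different marginals are linked. In particular, suppose the construction of [16, Corollary 2.8] is applied to full, permutation-invariant exponential families on the spaces $\mathbf L_n$, linked by arbitrary surjective parameter maps. Then every marginal family has dimension at most one.

### 2.2. An information gap

From now on, nontrivial families have $\Theta=\mathbb R$. We put $x=e^\theta$ and write
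$$
\mathbb P_x(X_n=G)=\frac{h(G)\,x^{T(G)}}{Z_n(x)},\qquad p=\frac{x}{1+x}. \tag{2.2}
$$

**Theorem 2.3.** *A nontrivial exchangeable exponential family has order $2$ or $3$. After an affine change of $\theta$, the number $p$ is the probability of an edge (order $2$) or of an odd triple (order $3$). In this parameterization, one of the following holds.*

*(a) $\mathbb P_x$ is the Erdős–Rényi law with edge probability $p$, for all $x$.*

*(b) With $T(O_n)=0$, the increments $T(X_n)-T(X_{n-1})$ are independent and take values in $\{0,1,2\}$. In particular, the Fisher information of $X_n$ about $\theta$ is at most $n-1$.*

We call this parameterization *standard*. In case (b), the Kullback–Leibler divergence between the laws of $X_n$ at $\theta$ and $\theta'$ is at most $(n-1)(\theta-\theta')^2/2$. No estimator can then have error $o(n^{-1/2})$ uniformly on an interval, whereas the rate in case (a) is $n^{-1}$.

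### 2.3. Families of graphons

Let $(U_i,S_i,A_i)_{i\in\mathbb N}$ be i.i.d. triples in $[0,1]\times\{0,1\}^2$, with $U_i$ uniform. They define an ergodic random graph by
$$
X_{ij}=S_j+A_i+A_j \pmod 2\qquad\text{whenever }U_i<U_j. \tag{2.3}
$$
The *threshold family* takes $S_i\sim\mathrm{Bernoulli}(p)$ independent of $U_i$, and $A_i=0$. The *switched threshold family* takes the same $(U_i,S_i)$ and an independent $A_i\sim\mathrm{Bernoulli}(1/2)$.

**Theorem 2.4.** *In standard parameterization, the nontrivial exchangeable exponential families whose members are all ergodic are exactly the Erdős–Rényi family, the threshold family and the switched threshold family.*

No regularity of the graphons is assumed. It suffices that ergodicity holds on some interval of parameters.

### 2.4. Full support

**Theorem 2.5.** *There are graph invariants $h>0$ and $\tau$, with $\tau(G)\in\{0,\dots,n-1\}$ for $G\in\mathbf L_n$, such that for every $p\in(0,1)$,*
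$$
\mathbb Q_p(X_n=G)=h(G)\,p^{\tau(G)}(1-p)^{n-1-\tau(G)} \tag{2.4}
$$
*defines an exchangeable law on $\mathbf L_{\mathbb N}$. The mixing measure of each $\mathbb Q_p$ charges every nonempty open set of graphons in the cut metric.*

Since (2.4) sums to one for every $p$, the sufficient statistic $\tau(X_n)$ is $\mathrm{Binomial}(n-1,p)$. The linear order in Theorem 2.3(b) is thus attained with full support. A $\mathrm{Beta}(\alpha,\beta)$ prior on $p$ has posterior
$$
\mathrm{Beta}\big(\alpha+\tau(G),\ \beta+n-1-\tau(G)\big)
$$
under any observed graph $G\in\mathbf L_n$. This is conjugacy for $p$, not for the latent graphon.

## 3. Applications and examples

The statistic $\tau$ is defined recursively by $\tau(K_1)=0$ and
$$
\tau(G)=\begin{cases}\tau(G-u)+G_{uv}&\text{if $G$ has twins }u,v,\\ \max_w\tau(G-w)&\text{if $G$ has no twins.}\end{cases} \tag{3.1}
$$
The choice of twins does not matter (Lemma A.4).

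### 3.1. Threshold graphs

For a binary word $w=w_1\cdots w_r$, let $\Gamma(w)$ be the graph on $\{0,\dots,r\}$ in which $i<j$ are adjacent iff $w_j=1$. Deleting vertex $j\ge1$ deletes the letter $w_j$. Vertices $0$ and $1$ are twins, so deleting vertex $0$ also deletes $w_1$. Hence $\tau(\Gamma(w))=\sum_jw_j$.

More generally, *substitute* $\Gamma(w)$ for a vertex $v$ of any graph, giving each new vertex the outside neighbors of $v$. Repeated deletion of twins shows that
$$
\text{substituting $\Gamma(w)$ for a vertex increases $\tau$ by }\textstyle\sum_jw_j. \tag{3.2}
$$

**Example 3.1** (Threshold family). Given the order of $U_1,\dots,U_n$, the graph $X_n$ is a copy of $\Gamma(w)$, where $w$ lists the $S_i$ of all vertices but the first. Every word that produces $G$ has probability $p^{\tau(G)}(1-p)^{n-1-\tau(G)}$. The family therefore has the form (2.2), with $T=\tau$.

**Example 3.2** (Switched threshold family). Under (2.3), the parity of a triple is the value $S_i$ at its middle vertex. Given all $U_i$ and $S_i$, the graph $X_n$ is uniform on the $2^{n-1}$ graphs with these parities.

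Let $G^*$ be the graph on $\{2,\dots,n\}$ in which $ij$ is an edge iff $\{1,i,j\}$ is odd in $G$. In $X_n^*$, the vertices on each side of $U_1$ form a threshold graph, ordered from the outside in. The two sides are completely joined if $S_1=1$, and have no edges between them otherwise. By (3.2), $\tau(X_n^*)$ is the sum of the $S_i$ over the $n-2$ vertices that are neither first nor last. The family thus has the form (2.2), with $T(G)=\tau(G^*)$ and $Z_n=(1+x)^{n-2}$ for $n\ge2$. Its order is $3$.

### 3.2. Non-ergodic families

Turning the blocks of an Ewens partition into cliques gives an exchangeable exponential family, with information of order $\log n$. The Brownian cographon [1] gives another. Its samples are generated by a random binary tree with independent binary labels at the internal nodes, and deleting sibling leaves shows that $\tau$ is the sum of the labels. Neither family ever produces an induced $P_4$.

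We do not classify the non-ergodic families. In particular, we do not know whether the increment $2$ in Theorem 2.3(b) can occur.

## 4. Related work

### 4.1. Projective exponential families

Projective systems of statistical models go back to Lauritzen [10]. The identity (A.1) below, and the independence of increments it implies, are the general-carrier form of results of Shalizi and Rinaldo [17].

Lauritzen, Rinaldo and Sadeghi [11, 12] observe that the permutation-invariant laws on $\mathbf L_n$ form an exponential family, and study their extendability. Theorem 2.2(i) bounds the full subfamilies that are extendable. Malhotra and Serafini [15] characterize projectivity for Markov logic networks with two variables. Our results place no restriction on the number of interacting vertices.

Exchangeability of the likelihood is essential. The $\beta$-model is projective and has one parameter per vertex [11].

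### 4.2. Graph classes and graph limits

The threshold family is the random attachment model of Diaconis, Holmes and Janson [7]. The last step in the proof of Theorem 2.4 identifies a graphon from finitely many subgraph densities, in the spirit of finite forcibility [14].

Representing triple parities by trees is an idea of Cameron [2]. The switching class of threshold graphs was characterized by forbidden subgraphs in [9]; Lemma A.3 derives the form we need. The spectral fact behind Lemma A.5 is known from the top-to-random shuffle [6].

## APPENDIX A: PROOFS

We begin with five lemmas, which are proved in Sec. A.5. The first two concern a nontrivial family (2.2), and all graphs in them are assumed to lie in its support. The support is closed under taking induced subgraphs. We take $h$ and $T$ to be isomorphism invariant, as exchangeability permits.

**Lemma A.1.** *After changing the sign of $\theta$ if necessary, and subtracting a constant from $T$ on each $\mathbf L_n$, the following hold.*

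*(i) All $O_n$ and $K_n$ are in the support, and $0=T(O_n)\le T(G)\le T(K_n)=:f(n)$ for $G\in\mathbf L_n$.*

*(ii) With $z_{n+1}=Z_{n+1}/Z_n$, every $G\in\mathbf L_n$ satisfies*
$$
\sum_{F\in\mathbf L_{n+1}\text{ extending }G}h(F)x^{T(F)}=h(G)x^{T(G)}z_{n+1}(x). \tag{A.1}
$$
*Thus $z_{n+1}$ is a finite sum of real powers of $x$ with positive coefficients. Its set of exponents $D_{n+1}$ is the set of possible increments of $T$ from any $G$. It has minimum $0$ and maximum $f(n+1)-f(n)$. The increments of $T(X_n)$ are independent.*

Put $T'(G)=f(|G|)-T(G)$. By (ii), neither $T$ nor $T'$ decreases when a vertex is added. Complementing all graphs and replacing $x$ by $1/x$ gives another family normalized as in the lemma. This operation exchanges $T$ with $T'$ and reverses the coefficients of each $z_n$. We refer to it as *duality*.

Call a vertex $v$ of $G$ *free* if $T(G-v)=T(G)$, and *cofree* if $T'(G-v)=T'(G)$.

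**Lemma A.2.** *Suppose $T(G)<\sup_mf(m)$. Substituting nonempty independent sets for free vertices of $G$ gives a graph in the support with the same value of $T$. Dually, if $T'(G)<\sup_mf(m)$, substituting cliques for cofree vertices gives a graph in the support with the same value of $T'$.*

**Lemma A.3.** *Suppose a finite graph $G$ contains neither of the following:*

*(a) five vertices, any four of which contain both an odd and an even triple;*

*(b) six vertices in three pairs, such that the triples meeting all three pairs have one parity and the other triples have the opposite parity.*

*Then its vertices can be ordered and given labels $s_i,a_i\in\{0,1\}$ so that $G_{ij}=s_j+a_i+a_j \pmod 2$ for $i<j$.*

**Lemma A.4.** *The invariant $\tau$ in (3.1) is well defined, and $\tau(G)-\tau(G-v)\in\{0,1\}$ for every vertex $v$ of a graph with at least two vertices.*

**Lemma A.5.** *On functions of binary words of length $r$, define*
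$$
(B\phi)(w)=\sum_{j=1}^r\phi(w_2\cdots w_j\,w_1\,w_{j+1}\cdots w_r).
$$
*Then $I+B$ is invertible.*

### A.1. Proof of Theorem 2.2

*Part (i).* The marginals of invariant laws on $\mathbf L_N$ form a closed set. By Ramsey's theorem and invariance, each of them charges $K_n$ or $O_n$.

Consider a vertex of the polytope $\mathrm{conv}\{S(G):h(G)>0\}$. Let $\theta$ tend to infinity in a direction that exposes it. The limit law is concentrated on graphs that $S$ maps to this vertex. Hence every vertex equals $S(K_n)$ or $S(O_n)$, and the polytope is a point or a segment.

*Part (ii).* The identities expressing invariance and consistency of (2.1) are analytic along lines in $\theta$. Every point of the affine hull of $\Theta$ lies on a line that meets $\Theta$ in a nondegenerate segment. So (2.1) defines exchangeable laws on the whole affine hull, which we translate to a vector space $V$.

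Let $V_n$ be the span of the functionals $S(G)-S(G')$ on $V$, for $G,G'\in\mathbf L_n$ in the support. By (i), $\dim V_n\le1$. The annihilator of $V_n$ consists of those $\theta$ for which $X_n$ has the same law as at $0$. Consistency therefore gives $V_n\subset V_{n+1}$. A single functional thus spans $\bigcup_nV_n$, and (2.1) takes the form (2.2). ∎

### A.2. Proof of Theorem 2.3

Normalize as in Lemma A.1, and let $k$ be the order. Then $T=T'=0$ on graphs with fewer than $k$ vertices, and $f(k)>0$.

*The order is at most three.* Suppose $k\ge4$. Take a graph on $k-2$ vertices in the support, with distinct vertices $u,v$. Form $F$ by giving $u$ a nonadjacent twin and $v$ an adjacent twin. Applying Lemma A.2 first to $u$ and then to $v$ shows that $F$ is in the support and $T'(F)=0$. Applying it in the other order gives $T(F)=0$. Hence $f(k)=0$, a contradiction.

*Notation for small graphs.* The *weight* of $G$ is the monomial $h(G)x^{T(G)}$, or zero outside the support. Weights may be rescaled by a constant for each number of vertices. Let $g_i$ be the weight of a three-vertex graph with $i$ edges. We use the following letters for four-vertex graphs and for their weights, with a bar for the complement.

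| $o$ | $e$ | $c$ | $s$ | $m$ | $\ell$ |
|---|---|---|---|---|---|
| $O_4$ | $K_2+O_2$ | $P_3+O_1$ | $K_{1,3}$ | $K_2+K_2$ | $P_4$ |

For $n=3$, identity (A.1) reads
$$
o+3e+3c+s=g_0z_4, \tag{A.2}
$$
$$
e+2c+m+2\ell+\bar s+\bar c=g_1z_4, \tag{A.3}
$$
$$
\bar e+2\bar c+\bar m+2\ell+s+c=g_2z_4, \tag{A.4}
$$
$$
\bar o+3\bar e+3\bar c+\bar s=g_3z_4. \tag{A.5}
$$
Let $\zeta_j$ be the coefficient of $x^j$ in $z_4$, and put $M=\max D_4$.

The one-vertex extensions of $O_n$ that have an edge are $H_{d,l}=K_{1,d}+O_l$, with $d\ge1$ and $d+l=n$. By (A.1),
$$
D_{n+1}=\{0\}\cup\{T(H_{d,l}):d+l=n,\ h(H_{d,l})>0\}. \tag{A.6}
$$

*Order two.* Change $\theta$ affinely so that $O_2$ and $K_2$ have weights $1$ and $x$. Then
$$
g_0+2g_1+g_2=z_3,\qquad g_1+2g_2+g_3=xz_3.
$$
A positive $j\in D_3$ is the exponent of $g_1$ or $g_2$, so $j-1\in D_3$. Hence $D_3$ is $\{0\}$, $\{0,1\}$ or $\{0,1,2\}$.

If $D_3=\{0\}$, then $g_1=g_2=0$, and (A.6) gives $D_n=\{0\}$ for all $n\ge3$. Otherwise, comparing coefficients leaves three possibilities for $(g_0,g_1,g_2,g_3)$, up to scale:
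$$
\text{I: }\big(a+2b,\ ax,\ bx,\ (2a+b)x^2\big),\qquad
\text{II: }(1,x,x^2,x^3),\qquad
\text{III: }(2,x^2,x,2x^3).
$$
Here $a,b\ge0$ and $a+b>0$.

*Case I.* By duality, assume $a\ge b$. Let $j\in D_4$ be positive. By (A.2), one of $e,c,s$ has exponent $j$. By (A.3) or (A.4), it follows that $j-1\in D_4$.

Suppose $e$ is zero or has an exponent other than $j$. The coefficients of $x^j$ in (A.2)–(A.4) give
$$
(a+2b)\zeta_j\le(a+b)\zeta_{j-1}.
$$
Since $\bar o$ has exponent $M+2$, the coefficients of $x^{j+1}$ in (A.3)–(A.5) give
$$
(2a+b)\zeta_{j-1}\le(a+3b)\zeta_j.
$$
Multiplying yields $a^2+ab\le b^2$, which is false. So $D_4$ has at most one positive element, and that element must be $1$.

Consequently each of $e,c,s$ that is in the support has $T=1$. In these graphs, any vertex whose deletion leaves an edge is free. If $H_{d,l}$ is in the support and $d+l\ge3$, it contains $e$ when $d=1$, contains $s$ when $l=0$, and contains $c$ otherwise. It arises from that subgraph by substituting independent sets for free vertices. As $f(3)=2$, Lemma A.2 gives $T(H_{d,l})=1$. Thus $D_n\subset\{0,1\}$ for all $n$.

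*Case II.* Here $X_3$ is Erdős–Rényi, so (B2) applies. Given $X_3=O_3$, the edge $14$ has odds $x$. Therefore
$$
e+2c+s=x(o+2e+c). \tag{A.7}
$$
Also by (B2), vertex $1$ is isolated in $X_4$ with probability $(1+x)^{-3}$. This means $o+3e+3c+\bar s=z_4$, so $s=\bar s$ by (A.2).

The exponents of $e,c,\bar s$ are at least $1,2,3$, respectively. Scale so that $o=1$. Then (A.7) gives, in turn, $e=x$, $c=x^2$ and $s=x^3$. Hence $z_4=(1+x)^3$ and $\bar o=x^6$, and duality gives $\bar e=x^5$ and $\bar c=x^4$. Now (A.3) and (A.4) become
$$
m+2\ell=x^2+2x^3,\qquad \bar m+2\ell=2x^3+x^4.
$$
Since weights are monomials, $(m,\ell,\bar m)=(x^2,x^3,x^4)$. So $X_4$ is Erdős–Rényi, and by (B3) so is $X$.

*Case III.* This case is preserved by duality. The leaves of $P_3$ are free, so every star is in the support and has $T=1$. The graphs $e$ and $c$ contain $K_2+O_1$, so their exponents lie in $2+D_4$. By (A.2), $D_4$ therefore consists of integers: $0$, $1$, and the exponents of those of $e,c$ that are nonzero.

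The coefficients of $x$ in (A.2) and (A.4), together with duality, give
$$
h(s)=2\zeta_1\le\zeta_0,\qquad 0<2\zeta_{M-1}\le\zeta_M. \tag{A.8}
$$
This excludes $M=1$.

If $M\ge3$, then $D_4=\{0,1,M-1,M\}$ and $c\ne0$. By (A.2)–(A.4), $D_4$ contains $T(c)$, $T(c)-1$ and $T(c)-2$, which forces $M=3$. The coefficients of $x^3$ in (A.2) and (A.3) then give $2\zeta_3\le3\zeta_1$, so $\zeta_3\le\frac34\zeta_0$. Dually $\zeta_0\le\frac34\zeta_3$, a contradiction. Hence $D_4=\{0,1,2\}$, and
$$
h(o)=2\zeta_0,\qquad 3\big(h(e)+h(c)\big)=2\zeta_2.
$$

The isolated vertices of $e$ and the leaves of $c$ are free, and $f(3)=3$. By Lemma A.2, every $H_{1,l}$ or $H_{d,1}$ in the support with $d,l\ge1$ has $T=2$, and there is such a graph on five vertices. So $D_5$ contains $\{0,1,2\}$, and its only other possible element is $T(y)\ge2$, where $y=H_{2,2}$.

Suppose $\max D_5>2$. By duality $\max D_5-1\in D_5$, so $D_5=\{0,1,2,3\}$. Let $\zeta'_j$ be the coefficients of $z_5$. The graphs $o,e,c$ have respectively $6,2,1$ extensions isomorphic to $y$. Hence (A.1) gives
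$$
2\zeta_0\zeta_3'=6h(y)\le2\big(h(e)+h(c)\big)\zeta_1'=\tfrac43\zeta_2\zeta_1'.
$$
Since $K_{1,4}$ extends both $o$ and $s$, it also gives
$$
2\zeta_0\zeta_1'=h(K_{1,4})\le h(s)\zeta_0'\le\zeta_0\zeta_0'.
$$
Thus $\zeta_3'/\zeta_0'\le\zeta_2/(3\zeta_0)$. Dually, $\zeta_0'/\zeta_3'\le\zeta_0/(3\zeta_2)$. The product of these inequalities is $1\le1/9$, a contradiction.

Therefore $T(y)=2$ if $y$ is in the support, and its leaves and isolated vertices are then free. Every $H_{d,l}$ in the support with $d,l\ge2$ contains $y$, so it has $T=2$ by Lemma A.2. Thus $D_n\subset\{0,1,2\}$ for all $n$.

*Order three.* Applying Lemma A.2 to $K_2$ and $O_2$ gives $T(P_3)=0$ and $T'(K_2+O_1)=0$. So $T=0$ on even triples and $T=f(3)$ on odd triples.

The edge probability $\rho\in(0,1)$ does not depend on $x$. In the limit $x\to0$ all triples are even, so $X_{12}=X_{13}=1$ has probability $\rho/2$. By (B2), $\rho/2\ge\rho^2$. Hence $\rho\le1/2$, and by duality $\rho=1/2$.

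It follows that the four even graphs in $\mathbf L_3$ have equal weight, as do the four odd ones. After an affine change of $\theta$, we have $g_0=g_2=1$ and $g_1=g_3=x$. Equality then holds in (B2) for every $x$.

Given $X_3=O_3$, the edge $14$ therefore has probability $1/2$, which gives $c+s=o+e$. Both $e$ and $c$ contain an odd triple, so $s=o$ and $c=e$. Hence $z_4=2o+6e$. If $e\ne0$, then $T(e)-1\in D_4$ by (A.3), so $T(e)=1$. Thus $D_4\subset\{0,1\}$.

Now define
$$
\mathbb P_x^*(X_n=F)=2^n\,\mathbb P_x(X_{n+1}=F+O_1).
$$
By (B2), a new vertex is nonadjacent to the distinguished isolated vertex with conditional probability $1/2$. So these are consistent, exchangeable probability laws. They form an exponential family of order two, with $D_n^*=D_{n+1}$. Since $D_3^*\subset\{0,1\}$, the analysis of order two gives $D_n\subset\{0,1\}$ for all $n$.

Finally, the Fisher information equals $\operatorname{Var}T(X_n)$. Outside Case II, this is a sum of $n-1$ variances, each at most one. ∎

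### A.3. Proof of Theorem 2.4

The three families are ergodic, and they are exponential by Examples 3.1 and 3.2 and the usual formula for Erdős–Rényi graphs.

Conversely, suppose the laws are ergodic on an interval of parameters. Then subgraphs on disjoint vertex sets are independent. By analyticity this holds for every $x$, so all $\mathbb P_x$ are ergodic by (B1).

*Superadditivity.* Let $G$ be in the support, with vertex-disjoint induced subgraphs $G_1,G_2$. The probability of $G$ is at most the product of their probabilities. Letting $x\to0$ and $x\to\infty$ gives
$$
T(G)\ge T(G_1)+T(G_2),\qquad T'(G)\ge T'(G_1)+T'(G_2). \tag{A.9}
$$
In particular, $f$ is unbounded.

*Case III is impossible.* By (A.9), $C_4$ has exponent at least $2$. So $s$ is the only term of (A.4) with exponent $1$, and $\zeta_0=2\zeta_1$. Dually, $\zeta_2=2\zeta_1$. Hence $Z_4$ is proportional to $(1+x)(2+x+2x^2)^2$, which has a simple zero at $-1$. But
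$$
Z_4(x)\,\mathbb P_x(X_{12}=X_{34}=1)=\frac{x^2Z_4(x)}{(1+x)^2}
$$
is a sum of weights and must be a polynomial. This is a contradiction.

Case II is the Erdős–Rényi family. In the remaining cases, $D_n\subset\{0,1\}$ for all $n$. Moreover $D_{k+1}=\{0,1\}$, since otherwise Sec. A.2 shows that $f$ is bounded.

*An exclusion principle.* We claim that, for $G$ in the support,
$$
T(G-v)\text{ is the same for all }v\quad\Longrightarrow\quad T(G)=0\ \text{ or }\ T'(G)=0. \tag{A.10}
$$
Under the hypothesis, either all vertices are free or all are cofree. In the first case, double every vertex by Lemma A.2. The new graph has the same value of $T$ and contains two disjoint copies of $G$. By (A.9), $T(G)=0$. The second case is dual.

*The support in order two.* Triples with $0,1,2,3$ edges have $T=0,1,1,2$. Every triple in $K_2+K_2$, $P_4$ or $C_4$ has one or two edges. These graphs contain both an edge and a non-edge, so they would have $T,T'\ge1$. They are thus excluded by (A.10). By (B4), every graph in the support is a threshold graph.

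*The support in order three.* Four vertices contain $0$, $2$ or $4$ odd triples, and $T$ is half this number. Indeed, if both parities occur, then $T\in D_4\cap(1+D_4)=\{1\}$. The graphs with no odd triple are $O_4$, $K_{1,3}$ and $C_4$, and these have $T=0$ by Lemma A.2. The case of four odd triples is dual.

Both configurations in Lemma A.3 contain triples of both parities, so they would have $T,T'\ge1$. In (a), deleting any vertex leaves $T=1$. In (b), assume by duality that the triples meeting all three pairs are odd. Deleting any vertex leaves an odd triple, and also leaves two complete pairs, which span a graph with $T=0$. Since increments are at most one, the remaining five vertices have $T=1$. So (A.10) excludes both configurations, and Lemma A.3 applies to every graph in the support.

*Passing to the limit.* Fix $x$ and a realization of $X$ whose finite subgraphs lie in the support and whose subgraph frequencies converge as in (B1). Order and label the vertices of each $X_N$ as in Lemma A.3, with $a_i=0$ if $k=2$.

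The empirical measures of the triples $(i/N,s_i,a_i)$ have a weak limit point, whose first marginal is uniform. The rule (2.3) is continuous away from ties, which have probability zero in the limit. Hence $\mathbb P_x$ is generated by (2.3), for some joint law of $(U,S,A)$.

*The law of $S$.* Among $k+1$ sampled vertices, let $S_{(2)}$ and $S_{(3)}$ be the labels of the second and third in the order of the $U_i$. For both values of $k$, the formulas for $T$ above give
$$
T(X_{k+1})=S_{(2)}+S_{(3)}.
$$
By independence of increments, $T(X_{k+1})$ is also a sum of two independent Bernoulli variables, the first with mean $p$. For binary $b,b'$, the product $(b-p)(b'-p)$ depends only on $b+b'$. Therefore
$$
\mathbb E\big[(S_{(2)}-p)(S_{(3)}-p)\big]=0.
$$
Put $\delta(u)=\mathbb E[S\mid U=u]-p$ and $\Delta(t)=\int_t^1\delta$. By the joint density of the order statistics, this expectation equals
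$$
6\iint_{u<v}u\,\delta(u)\delta(v)\,du\,dv=3\int_0^1\Delta^2\qquad\text{if }k=2,
$$
$$
24\iint_{u<v}u(1-v)\,\delta(u)\delta(v)\,du\,dv=12\Big[\int_0^1\Delta^2-\Big(\int_0^1\Delta\Big)^2\Big]\qquad\text{if }k=3.
$$
In either case $\Delta$ is constant, so $\delta=0$ almost everywhere. Thus $S$ is $\mathrm{Bernoulli}(p)$ and independent of $U$. For $k=2$, this is the threshold family.

*The law of $A$.* For $k=3$, put
$$
\alpha(u)=\mathbb E[(-1)^A\mid U=u],\qquad \beta(u)=\mathbb E[(-1)^{A+S}\mid U=u].
$$
Equality holds in (B2) with $\rho=1/2$, so $\mathbb E[(-1)^{X_{12}}\mid U_1,S_1,A_1]=0$. By (2.3), this says
$$
(-1)^{S_1}\int_0^{U_1}\alpha+\int_{U_1}^1\beta=0\qquad\text{a.s.}
$$
Given $U_1$, both values of $S_1$ have positive probability. So both integrals vanish, and $\alpha=\beta=0$ almost everywhere. Hence $A$ is a fair bit independent of $(U,S)$. ∎

### A.4. Proof of Theorem 2.5

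Write $\pi(F)=p^{\tau(F)}(1-p)^{|F|-1-\tau(F)}$, and fix a graph $G$ on $[N]$. We first construct a permutation-invariant random graph $Y$ on $[N]$ such that
$$
\Pr(Y_n=F)=\kappa(F)\,\pi(F)\qquad(n\le N,\ F\in\mathbf L_n), \tag{A.11}
$$
where $\kappa\ge0$ does not depend on $p$ and $\kappa(G)>0$. We then turn $Y$ into an infinite graph and mix over $G$.

*(1) States.* A *state* is a pair $\sigma=(J,w)$ of a nonempty set $J\subset[N]$ and a binary word $w$, with size $|\sigma|=|J|+|w|\le N$. Its graph $G_\sigma$ is the subgraph of $G$ induced on $J$, with $\Gamma(w)$ substituted for $\min J$.

If $|\sigma|\ge2$, each vertex $v$ of $G_\sigma$ determines a state $\sigma-v$ whose graph is isomorphic to $G_\sigma-v$:

- If $w$ is nonempty and $v$ lies in $\Gamma(w)$, delete the corresponding letter, as in Sec. 3.1.
- Otherwise, remove $v$ from $J$. The element $\min J$ is removed only when $w$ is empty.

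The *type* of $v$ is $\tau(G_\sigma)-\tau(G_\sigma-v)$, which is $0$ or $1$ by Lemma A.4. When a letter is deleted, the type equals that letter, by (3.2). Let $d_i(\sigma',\sigma)$ count the vertices $v$ of type $i$ with $\sigma'-v=\sigma$.

*(2) A linear system.* We claim there is a strictly positive function $\mu$ on states such that
$$
\sum_{\sigma'}d_i(\sigma',\sigma)\,\mu(\sigma')=(|\sigma|+1)\,\mu(\sigma)\qquad(|\sigma|<N,\ i=0,1). \tag{A.12}
$$
We define $\mu_J=\mu(J,\cdot)$ in order of decreasing $|J|$.

Consider the equation for $\sigma=(J,w)$. The contribution $b_i(w)$ of states with a larger first component is already fixed. The other terms come from inserting the letter $i$ into $w$. Insertion at the front counts twice, since two vertices correspond to the first letter. The equation is therefore
$$
\big((I+B)\mu_J\big)(iw)=(|J|+|w|+1)\,\mu_J(w)-b_i(w).
$$
As $i$ and $w$ vary with $|w|=r$, the word $iw$ runs once through all words of length $r+1$. By Lemma A.5, we can solve for $\mu_J$ one length at a time, starting from $\mu_J(\emptyset)=0$.

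This solution may have negative entries. However, the equations with $b_i=0$ have the strictly positive solution $w\mapsto\gamma_{|w|}$, where
$$
\gamma_0=1,\qquad (r+2)\gamma_{r+1}=(|J|+r+1)\gamma_r.
$$
Adding a large multiple of it makes $\mu_J$ positive. This does not affect the equations for sets treated earlier, so the claim follows.

*(3) The finite graph.* Scale $\mu$ so that the states of size one have total mass one, and give $\sigma$ the mass $\mu(\sigma)\pi(G_\sigma)$. The ratio $\pi(G_\sigma)/\pi(G_\sigma-v)$ is $p$ if $v$ has type $1$, and $1-p$ if it has type $0$. By (A.12), deleting a uniformly chosen vertex thus maps the measure on states of size $n+1$ to the measure on states of size $n$. In particular, all of these are probability measures.

Draw a state of size $N$ and label its graph uniformly at random. The result $Y$ satisfies (A.11). The state $([N],\emptyset)$ ensures that $\kappa(G)>0$.

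*(4) The infinite graph.* Assign each $i\in\mathbb N$ independently and uniformly to one of $N$ blocks. Connect vertices in different blocks according to $Y$. Within the blocks, use independent graphs from the threshold family with parameter $p$. The resulting graph $X$ is exchangeable.

Condition on the blocks and the variables $U_i$ of the first $n$ vertices, and suppose $b$ blocks are occupied. Then $X_n$ is determined by the restriction $F$ of $Y$ to those blocks and by $n-b$ independent binary labels. An outcome in which $j$ labels equal one has probability
$$
\kappa(F)\,\pi(F)\,p^j(1-p)^{n-b-j}.
$$
By (3.2), this equals $\kappa(F)\pi(X_n)$. Summing over outcomes and averaging over the conditioning gives (2.4), with a carrier $h_G\ge0$ such that $h_G(G)>0$.

*(5) Mixing.* Mix these laws over all finite graphs $G$, with fixed positive weights summing to one. The form (2.4) is preserved, and the carrier is now strictly positive.

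For each $G\in\mathbf L_N$, there is positive probability that component $G$ is chosen and $Y=G$. On that event, the graphon of $X$ agrees with the step graphon of $G$ outside the diagonal blocks, so their cut distance is at most $1/N$. By (B1), every nonempty open set of graphons contains one of these atoms. ∎

### A.5. Proofs of the lemmas

*Lemma A.1.* As $x\to0$ and $x\to\infty$, the laws converge to exchangeable laws $\mathbb P_-$ and $\mathbb P_+$. Their marginals are concentrated on the minimizers and the maximizers of $T$, respectively.

Let $k$ be the order. For $n\ge k$, these two sets are disjoint. By Ramsey's theorem, each limit law charges $O_n$ or $K_n$, so each charges exactly one of them. Choose the sign of $\theta$ so that $\mathbb P_-$ charges $O_k$. It then charges no $K_n$ with $n\ge k$. So $\mathbb P_-$ charges every $O_n$, and $\mathbb P_+$ charges every $K_n$. This proves (i).

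Identity (A.1) is consistency of the marginals. Taking $G=O_n$ and $G=K_n$ gives the extreme exponents. The identity also shows that the conditional law of the next increment does not depend on $G$. ∎

*Lemma A.2.* Let $v$ be free, and label $H=G-v$ by $[n]$. For $F\in\mathbf L_N$ extending $H$,
$$
\mathbb P_x(X_N=F\mid X_n=H)=\frac{h(F)\,x^{T(F)-T(H)}}{h(H)\,z_{n+1}(x)\cdots z_N(x)}.
$$
As $x\to0$, these laws converge to a law invariant under finite permutations of $\{n+1,n+2,\dots\}$. It charges exactly those extensions $F$ in the support for which $T(F)=T(H)$.

Under this law, consider the events that vertex $j>n$ has the same neighbors in $[n]$ as $v$ has in $G$. They are exchangeable and have positive probability. By de Finetti's theorem, infinitely many of them occur with positive probability.

The corresponding vertices cannot form an infinite clique, since $f(m)>T(H)$ for some $m$. Two of them are therefore nonadjacent. Together with $[n]$, they induce $G$ with a nonadjacent twin of $v$ added. This graph is in the support, and by monotonicity it has the same value of $T$.

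Again by monotonicity, vertices that were free remain free, so the step can be repeated. ∎

*Lemma A.3.* We may assume $|G|\ge3$. Fix a vertex $r$, and let $G^*$ be the graph on the other vertices in which $ij$ is an edge iff $\{r,i,j\}$ is odd. Any four vertices contain an even number of odd triples. So $G^*$, with $r$ added as an isolated vertex, has the same triple parities as $G$.

An induced $P_4$ in $G^*$ would, together with $r$, form configuration (a). Hence $G^*$ has a cotree, by (B4). Attach $r$ as a leaf at its root. Every internal node now has degree at least three, and adjacent internal nodes have opposite labels. The parity of any triple of leaves is the label of its median node.

Suppose an internal node has three internal neighbors. Beyond each of these neighbors, choose two leaves in different branches. The six leaves form configuration (b), which is excluded. The internal nodes therefore form a path.

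Order the leaves along this path, and let $s_j$ be the label of the node adjacent to leaf $j$. A triple $i<j<l$ then has parity $s_j$, just as in the threshold graph with these labels. The sum $E$ modulo $2$ of that graph and $G$ has only even triples. Hence $E_{ij}=a_i+a_j \pmod 2$, with $a_i=E_{ri}$ and $a_r=0$. ∎

*Lemma A.4.* We use induction on $|G|$. Deleting either of two twins gives isomorphic graphs. If $\{u,v\}$ and $\{u',v'\}$ are disjoint twin pairs, both choices in (3.1) give
$$
\tau(G-u-u')+G_{uv}+G_{u'v'}.
$$
If $\{u,v\}$ and $\{u,v'\}$ are twin pairs, then $G_{uv}=G_{vv'}=G_{uv'}$, so the two choices again agree.

Suppose $G$ has twins $u,v$. The increment bound holds at $u$ and $v$ by definition. For any other vertex $w$,
$$
\tau(G)-\tau(G-w)=\tau(G-u)-\tau(G-u-w)\in\{0,1\}.
$$
If $G$ has no twins, then $\tau(G-w)$ and $\tau(G-w')$ both lie in $\tau(G-w-w')+\{0,1\}$. So each $\tau(G-w)$ is within one of their maximum. ∎

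*Lemma A.5.* The transpose of $B$ is the operator $M_r$ that sums $\phi$ over the $r$ ways of moving one letter to the front. Put $M_0=0$. We show by induction that all eigenvalues of $M_r$ are nonnegative.

Let $V_j$ consist of the functions that depend only on the first $j$ letters and the total number of ones. On $V_0$, the operator $M_r$ is multiplication by $r$.

For $\phi\in V_j$ with $j\ge1$, the terms that move a letter from position $j$ or later sum to a function in $V_{j-1}$. The other terms apply $M_{j-1}$ to the first $j-1$ letters, an operation that preserves both $V_j$ and $V_{j-1}$. Thus every eigenvalue of $M_r$ on $V_j/V_{j-1}$ is an eigenvalue of $M_{j-1}$. Since $V_r$ is the whole space, the induction is complete, and $-1$ is not an eigenvalue of $B$. ∎

## APPENDIX B: EXCHANGEABLE GRAPHS

**(B1)** *Representation* [8, 13]. Every exchangeable law on $\mathbf L_{\mathbb N}$ is a unique mixture of graphon laws. Under the law of a graphon $W$, edges are conditionally independent with probabilities $W(U_i,U_j)$, for i.i.d. uniform $U_i$. The graphon laws are the ergodic laws. Equivalently, they are those under which subgraphs on disjoint vertex sets are independent.

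Under a graphon law, the induced subgraph frequencies of $X_N$ converge almost surely to the corresponding probabilities. The step graphon of $X_N$ converges almost surely to $W$ in the cut metric.

**(B2)** *Regularity.* An exchangeable law with edge probability $\rho$ satisfies $\Pr(X_{12}=X_{13}=1)\ge\rho^2$. If equality holds, $X_{ij}$ is independent of the graph on $\mathbb N\setminus\{j\}$.

To see this, note that the probability is the second moment of $\int W(U_1,u)\,du$, where $W$ may be random. This variable has mean $\rho$, so equality makes it almost surely constant.

**(B3)** *Quasirandomness* [3, 13]. The homomorphism densities of a graphon satisfy $t(C_4,W)\ge t(K_2,W)^4$, with equality only for constant $W$. By Jensen's inequality, an exchangeable law whose four-vertex marginal is Erdős–Rényi is therefore itself Erdős–Rényi.

**(B4)** *Forbidden subgraphs.* A graph is isomorphic to some $\Gamma(w)$ iff it has no induced $K_2+K_2$, $P_4$ or $C_4$ [4].

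A graph with at least two vertices and no induced $P_4$ has a *cotree* [5]. This is a rooted tree whose leaves are the vertices of the graph. Its internal nodes have at least two children and carry alternating labels $0$ and $1$. Two vertices are adjacent iff their lowest common ancestor has label $1$.
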